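\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{A Sharp Lower Bound for a Class of SDP Duals of Minimax Fractional Programs with Different Denominators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Under the Slater condition, a minimax fractional program with SOS-convex data and a common denominator has an exact semidefinite dual with one sum of squares constraint. We determine what this construction requires when the $r\geq 2$ ratios have different denominators. We consider programs built from $N$ moment blocks and $M$ sum of squares blocks. The blocks are linked by convex semialgebraic constraints that do not depend on the data and involve only the values and the multipliers of the numerators and denominators. We prove that such a program can return the optimal value of every problem with a compact, strictly feasible constraint set if and only if $N\geq r$ and $M\geq r$. The lower bound does not assume dual attainment. A program with fewer blocks of either kind returns a wrong value for almost every member of a family with affine ratios and convex quadratic constraints, whose size depends on $r$ and $N+M$. Without moment blocks, exactness already fails for two linear ratios in three variables, for every $M$ and arbitrary convex linking constraints.
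\end{abstract}


\section{Introduction}
\label{SEC1}

Consider the minimax fractional programming problem
\begin{equation*}
\begin{array}{ccl}
(\mathcal P) & \inf\limits_{x\in\R^n} & \max\limits_{j\in\N_r}\,\dfrac{p_j(x)}{q_j(x)}\\[2mm]
 & \text{s.t.} & g_i(x)\leq 0,\ i\in\N_m,
\end{array}
\end{equation*}
where $\N_r:=\{1,\ldots,r\}$. Throughout, $p_j$, $-q_j$ and $g_i$ are SOS-convex polynomials, and $p_j\geq0$ and $q_j>0$ on the nonempty feasible set $\mathcal F$.

Such problems go back to von Neumann's model of an expanding economy \cite{vN}. They also arise as robust counterparts of single-ratio problems with finitely many scenarios. When all denominators equal one polynomial $q$ and the Slater condition holds, Jeyakumar and Vicente-P\'erez \cite[Theorem 4.3]{JV} proved that
\begin{equation}\label{JVdual}
\inf(\mathcal P)=\max_{\delta\in\Delta,\,\lambda\in\R^m_+,\,\mu\in\R}\Big\{\mu:\ \sum_{j=1}^r\delta_jp_j-\mu q+\sum_{i=1}^m\lambda_ig_i\in\Sigma^2_d\Big\}.
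\end{equation}
Here $\Delta$ is the unit simplex, $d$ is the least even number bounding the degrees of the data, and $\Sigma^2_d$ is the cone of sums of squares of degree at most $d$. The right-hand side is a semidefinite program (SDP) with one sum of squares constraint, however large $r$ is. On the primal side, the transformation of Charnes and Cooper \cite{CC} and Schaible \cite{Sch} makes the problem convex with one homogenized copy of $\mathcal F$. Exact SDP relaxations have since been obtained for robust and conic SOS-convex problems \cite{JLV,CV}, and the Charnes--Cooper transformation has been developed into a general convexification method \cite{HLT}.

With different denominators, the classical duals \cite{CFS1,JS} replace $\mu q$ in \eqref{JVdual} by $\sum_j\mu\delta_jq_j$. The products $\mu\delta_j$ destroy convexity, and the standard methods solve a sequence of convex programs \cite{CFS2,AB}. One can try to restore convexity by using several sum of squares constraints, by imposing convex conditions on their multipliers, and by adding homogenized copies of $\mathcal F$.

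This leads to the question of \emph{how many such constraints an exact dual needs}. We call a sum of squares constraint as in \eqref{JVdual} an \emph{SOS block}, and a homogenized copy of $\mathcal F$ in moment form a \emph{moment block}. A \emph{dual scheme of type $(N,M)$} links $N$ moment blocks and $M$ SOS blocks by a fixed convex set. This set constrains the values of the $p_j$ and $q_j$ in the moment blocks and their multipliers in the SOS blocks, and it has no other access to the problem (Definition \ref{scheme}). Our results are as follows.
\smallskip

I. Let $r\geq2$. If a scheme with a semialgebraic linking set returns $\inf(\mathcal P)$, or any injective function of it, whenever $\mathcal F$ is compact and the Slater condition holds, then $N\geq r$ and $M\geq r$. The linking set may be described by semidefinite constraints of any size, and the dual value need not be attained. The bound comes from a family with affine $p_j,q_j$ and convex quadratic $g_i$, whose size depends on $r$ and $N+M$. If $N<r$ or $M<r$, the value of the scheme differs from $\inf(\mathcal P)$ for almost every member of this family. This is our main result.
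\smallskip

II. The bound cannot be raised: an explicit semidefinite scheme of type $(r,r)$ is exact whenever $(\mathcal P)$ has a minimizer and the Slater condition holds.
\smallskip

III. No scheme without moment blocks has zero duality gap for all problems with two linear ratios over a polytope in $\R^3$. Here the linking set is any convex set and $M$ is any finite number. Thus the purely Lagrangian form of \eqref{JVdual} does not extend even to two denominators.
\smallskip

The closest lower bounds we know concern semidefinite lifts of one fixed convex set, such as those of Scheiderer \cite{Scheiderer} on existence and of Averkov \cite{Averkov} on block size. They give no obstruction here, since all the cones in our examples are second-order cone representable. Our proof mixes solutions of the scheme for different problems and derives a polynomial identity from a multiplier rule. A real version of Huang's lemma from CR geometry \cite{Huang} then bounds the number of terms in this identity. The results concern exact values within the class of schemes just described. They do not bound the size of arbitrary SDPs or of approximate duals.

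Section \ref{SEC2} defines dual schemes and proves the algebraic lemmas. Section \ref{SEC3} proves the lower bound. Section \ref{SEC4} shows that it is sharp and treats linear ratios. The Appendix writes the blocks as semidefinite constraints.


\section{Dual Schemes and a Rank Condition}
\label{SEC2}

A polynomial is \emph{SOS-convex} if its Hessian equals $HH^T$ for some matrix polynomial $H$ \cite{HN}. Convex quadratics, even powers of affine functions, and nonnegative combinations of these are SOS-convex. The \emph{Slater condition} asks for a point at which all the $g_i$ are negative. We shall use the following duality theorem.

\begin{lemma}[{\cite[Theorem 3.3]{JV}}]\label{JVlemma}
Let $f_1,\ldots,f_k$ and $g_1,\ldots,g_m$ be SOS-convex, and let the Slater condition hold. If $\mu:=\inf_{\mathcal F}\max_jf_j$ is finite, then $\sum_j\delta_jf_j+\sum_i\lambda_ig_i-\mu$ is a sum of squares for some $\delta$ in the unit simplex and some $\lambda\in\R^m_+$.
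\end{lemma}

Write $p=(p_1,\ldots,p_r)$ and $q=(q_1,\ldots,q_r)$. We attach to $(\mathcal P)$ two convex cones in $\R^{2r}$:
\begin{align*}
\mathcal M&:=\big\{(L(p),L(q)):\ L\geq0\text{ on }\Sigma^2_d,\ L(g_i)\leq0\text{ for all }i\in\N_m\big\},\\
\mathcal C&:=\Big\{(y^p,y^q):\ y^p\cdot p+y^q\cdot q+\sum_{i=1}^m\lambda_ig_i\in\Sigma^2_d\text{ for some }\lambda\in\R^m_+\Big\}.
\end{align*}
Here $L$ ranges over the linear functionals on polynomials of degree at most $d$, and is applied to vectors componentwise. Applying $L$ to the sum of squares shows that
\begin{equation}\label{pairing}
\ip XY\geq0\qquad\text{for all }X\in\mathcal M,\ Y\in\mathcal C.
\end{equation}
Evaluation at $x$ shows that $(p(x),q(x))\in\mathcal M$ for every $x\in\mathcal F$.

\begin{definition}\label{scheme}
A \emph{dual scheme of type $(N,M)$} is a convex set $S\subset\R\times(\R^{2r})^N\times(\R^{2r})^M$. It assigns to $(\mathcal P)$ the program
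\begin{equation*}
\begin{array}{ccl}
(\mathcal D_S)&\sup&t\\
&\text{s.t.}&(t,X_1,\ldots,X_N,Y_1,\ldots,Y_M)\in S,\\
&&X_i\in\mathcal M\ (i\in\N_N),\quad Y_j\in\mathcal C\ (j\in\N_M).
\end{array}
\end{equation*}
The $X_i$ are the \emph{moment blocks} and the $Y_j$ are the \emph{SOS blocks}. The scheme is \emph{semialgebraic} if $S$ is a semialgebraic set.
\end{definition}

Every set described by linear matrix inequalities, with any number of auxiliary variables, is convex and semialgebraic. The dual \eqref{JVdual} comes from the scheme of type $(0,1)$ given by $Y_1=(\delta,-t,0,\ldots,0)$ with $\delta\in\Delta$. The Charnes--Cooper transformation corresponds to the scheme of type $(1,0)$ given by $X_1=(u,v)$, $v_1=1$ and $u_j\leq-t$ for all $j$. It is designed to return $-\inf(\mathcal P)$, which is one reason to allow injective functions of the optimal value below.

\begin{lemma}\label{cones}
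Let $p$ and $q$ be affine, let $\mathcal F$ be compact, and let the Slater condition hold. Put $K:=\R_+\{(p(x),q(x)):x\in\mathcal F\}$. Then $\mathcal M=K$, and $\mathcal C$ is the dual cone $K^*$.
\end{lemma}

\begin{proof}
The cone $K$ is closed and convex, being generated by a compact convex set that misses the origin. Since $K\subset\mathcal M$, \eqref{pairing} gives $\mathcal C\subset K^*$. Lemma \ref{JVlemma} with $k=1$ gives $K^*\subset\mathcal C$. Then \eqref{pairing} gives $\mathcal M\subset K^{**}=K$.
\end{proof}

The next statement is a real polynomial version of Huang's lemma \cite[Lemma 3.2]{Huang}. We include a proof.

\begin{lemma}\label{huang}
Let $G(x,y)=\sum_{j=1}^kf_j(x)h_j(y)$, where the $f_j$ and $h_j$ are polynomials on $\R^r$. If $G\not\equiv0$ and $G(x,y)=0$ whenever $x\cdot y=0$, then $k\geq r$.
\end{lemma}

\begin{proof}
Suppose that $k<r$, and put $f=(f_1,\ldots,f_k)$. Choose $x_0$ such that $G(x_0,\cdot)\not\equiv0$ and the Jacobian of $f$ has its largest rank at $x_0$. Both conditions hold on dense open sets. As $G(0,\cdot)\equiv0$, we have $x_0\neq0$. By the constant rank theorem, $f$ is constant on an arc through $x_0$. For each $x$ on this arc, $G(x_0,\cdot)=G(x,\cdot)$ vanishes on $x^\perp$. A nonzero polynomial vanishes on only finitely many hyperplanes. So the arc lies in finitely many lines through the origin, and near $x_0$ it lies in $\R x_0$. Hence $f(\tau x_0)=f(x_0)$ for infinitely many $\tau$, and therefore for $\tau=0$. This gives $G(x_0,\cdot)=G(0,\cdot)\equiv0$, a contradiction.
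\end{proof}

For $a\in\R^N$ and $w\in\R^r$ we write $a\otimes w:=(a_1w,\ldots,a_Nw)$. Inequalities between vectors are componentwise.

\begin{lemma}[Rank condition]\label{rank}
Let $r\geq2$, and let $V$ be a linear subspace of $\R\times(\R^r)^N\times(\R^r)^M$. Suppose that, for each $(w,\delta)$ in a nonempty open subset of $\R^r\times\R^r$, there exist $a,\alpha\in\R^N$, $c,\gamma\in\R^M$ and $\beta\in\R$ with $(a,c)>0$, $(\alpha,\gamma)\geq0$, $(\alpha,\gamma)\neq0$ and
\[
(1,a\otimes w,c\otimes\delta)\in V,\qquad(\beta,\alpha\otimes\delta,-\gamma\otimes w)\in V^\perp .
\]
Then $N\geq r$ and $M\geq r$.
\end{lemma}

\begin{proof}
Write $\omega=(w,\delta)$. The conditions
\[
(\chi,a\otimes w,c\otimes\delta)\in V\qquad\text{and}\qquad(\beta,\alpha\otimes\delta,-\gamma\otimes w)\in V^\perp
\]
are homogeneous linear systems in $(\chi,a,c)$ and $(\beta,\alpha,\gamma)$, with coefficients polynomial in $\omega$. Choose $\omega_0$ in the given open set at which both systems have their largest rank. By Cramer's rule, after clearing denominators, the solutions given at $\omega_0$ extend to solutions that are polynomial in $\omega$. These solve the systems near $\omega_0$, and hence everywhere. Orthogonality of the first solution at $\omega$ and the second at $\omega'=(w',\delta')$ gives
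\begin{equation}\label{identity}
\chi(\omega)\beta(\omega')+A(\omega,\omega')\,(w\cdot\delta')=G(\omega,\omega')\,(\delta\cdot w'),
\end{equation}
where $A:=a(\omega)\cdot\alpha(\omega')$ and $G:=c(\omega)\cdot\gamma(\omega')$. Moreover, $\chi(\omega_0)=1$ and $A+G>0$ at $(\omega_0,\omega_0)$.

Substitute $\delta'=Tw$ and $w'=T'\delta$, with $T$ and $T'$ skew-symmetric. Then $\chi(w,\delta)\beta(T'\delta,Tw)$ is the zero polynomial in $(w,\delta,T,T')$, so $\beta(T'\delta,Tw)\equiv0$. Since $r\geq2$, every $\delta'$ has the form $Tw$: take a unit vector $w\perp\delta'$ and $T=\delta'w^T-w\delta'^T$. The same applies to $w'$. Hence $\beta\equiv0$.

Now \eqref{identity} reads $A\,(w\cdot\delta')=G\,(\delta\cdot w')$. One of $A$ and $G$ is nonzero, so both are. Fix $\delta$ and $w'$ such that $\delta\cdot w'\neq0$ and $G$ remains a nonzero polynomial in $(w,\delta')$. This polynomial is a sum of $M$ products as in Lemma \ref{huang}, and it vanishes when $w\cdot\delta'=0$. So $M\geq r$. Fixing $w$ and $\delta'$ instead and arguing with $A$ gives $N\geq r$.
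\end{proof}


\section{The Lower Bound for Programs with SOS-convex Polynomials}
\label{SEC3}

We first construct the test problems. Let $r\geq2$, and let $d=2^\ell\geq2$. The variable is a point $z=(u,v)$ of the affine space
\[
E:=\{(u,v)\in\R^r\times\R^r:v_r=1\},
\]
and gradients are taken within $E$. Let $z^\circ$ be the vector of ones. Let $B\subset E$ be the closed ball of radius $1/4$ that lies in the half-space $\sum_ju_j\geq\sum_jv_j$ and touches its boundary at $z^\circ$, and let $z^c$ be its centre. All points of $B$ have positive coordinates.

The $d$-th powers of affine functions span the polynomials of degree at most $d$ on $E$. Choose affine functions $l_\nu$ whose $d$-th powers form a basis. For a small $\bar\theta>0$, let $\Theta$ be the set of polynomials
\begin{equation}\label{family}
g(z)=\|z-z^c\|^2-\tfrac1{16}+\sum_\nu\theta_\nu\,l_\nu(z)^d,\qquad0<\theta_\nu<\bar\theta .
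\end{equation}
This is a bounded open subset of the space of polynomials of degree at most $d$. Each $g\in\Theta$ is SOS-convex, $g-\|\cdot\|^2$ is convex, and $F_g:=\{z\in E:g(z)\leq0\}\subset B$. The test problem is
\[
(\mathcal P_g)\qquad\mu(g):=\min\Big\{\max_{j\in\N_r}\,u_j/v_j:\ (u,v)\in F_g\Big\}.
\]
We take $\bar\theta$ so small that, for all $g,g'\in\Theta$,
\begin{enumerate}
\item[(a)] $g(z^c)\leq-1/32$;
\item[(b)] the Hessian of $g-g'$ has operator norm at most $1$ on $B$;
\item[(c)] $\nabla_ug<0$ at every minimizer of $(\mathcal P_g)$.
\end{enumerate}
To obtain (c), note that $z^\circ$ is the only minimizer of $\max_ju_j/v_j$ on $B$, and that $\nabla_u\|z-z^c\|^2<0$ there. Each interior point of $B$ belongs to $F_g$ when $\theta$ is small, so the minimizers of $(\mathcal P_g)$ tend to $z^\circ$ as $\theta\to0$.

By Lemma \ref{cones}, the cones of $(\mathcal P_g)$ are $K_g:=\R_+F_g$ and $K_g^*$. For a scheme $S$, we denote the value of $(\mathcal D_S)$ for this problem by $\val_S(g)$.

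\begin{remark}[Quadratic constraints suffice]\label{quadratic}
The set $F_g$ is the projection of the set of all $(z,\zeta)$ with
\[
l_\nu(z)^2\leq\zeta_{\nu,1},\qquad\zeta_{\nu,k}^2\leq\zeta_{\nu,k+1}\ \ (1\leq k<\ell),\qquad\|z-z^c\|^2+\sum_\nu\theta_\nu\zeta_{\nu,\ell}\leq\tfrac1{16}.
\]
This convex quadratic system has a compact solution set and satisfies the Slater condition. By Lemma \ref{cones} it gives the same two cones, and so the same value for every scheme. All results of this section therefore hold for this quadratic form of $(\mathcal P_g)$ as well.
\end{remark}

\begin{lemma}[Optimality conditions]\label{kkt}
For each $g\in\Theta$ there is exactly one triple $(\mu,w,\delta)$, with $w>0$, $w_r=1$ and $\delta>0$, such that $\bar z:=(\mu w,w)$ and $y:=(\delta,-\mu\delta)$ satisfy
\begin{equation}\label{opt}
g(\bar z)=0,\qquad\ip yz=-\nabla g(\bar z)\cdot(z-\bar z)\quad\text{for all }z\in E.
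\end{equation}
For this triple, $\mu=\mu(g)$ and $\ip yz\geq\|z-\bar z\|^2$ for all $z\in F_g$.
\end{lemma}

\begin{proof}
Let $\mu=\mu(g)$. A minimizer $\bar z$ of $(\mathcal P_g)$ also minimizes $\max_j(u_j-\mu v_j)$ on $F_g$, with value $0$. The Karush--Kuhn--Tucker conditions give $\delta'\in\Delta$, supported on the active indices, and $\lambda\geq0$ with $\lambda g(\bar z)=0$, such that $\ip{(\delta',-\mu\delta')}{\cdot}+\lambda g$ is stationary at $\bar z$. In particular $\delta'=-\lambda\nabla_ug(\bar z)$. So $\lambda>0$, and $\delta'>0$ by (c). Thus all indices are active, $\bar z=(\mu w,w)$, and \eqref{opt} holds with $\delta=\delta'/\lambda$.

Conversely, \eqref{opt} and the convexity of $g-\|\cdot\|^2$ give $\ip yz\geq\|z-\bar z\|^2$ on $F_g$. So each feasible $z\neq\bar z$ has a ratio larger than $\mu$. Hence $\bar z$ is the unique minimizer, and $\delta=-\nabla_ug(\bar z)$.
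\end{proof}

We denote these objects by $w(g)$, $\delta(g)$, $z(g)$ and $y(g)$. They are semialgebraic functions of $g$.

\begin{lemma}[Moving the optimum]\label{move}
Let $g\in\Theta$, and let $\Pi$ be a polynomial of degree less than $d$ with $\Pi(z(g))\neq0$. Every $(\mu,w,\delta)$ with $w_r=1$ close enough to the triple of $g$ is the triple of a polynomial $g+\Pi h\in\Theta$. Here $h$ is affine, depends continuously on $(\mu,w,\delta)$, and is zero for the triple of $g$.
\end{lemma}

\begin{proof}
Since $\ip y{\bar z}=0$ for every triple, \eqref{opt} just prescribes the value and the gradient of $g+\Pi h$ at $\bar z=(\mu w,w)$. As $\Pi(\bar z)\neq0$, this determines $h(\bar z)$ and $\nabla h(\bar z)$ continuously. Finally, $\Theta$ is open.
\end{proof}

We also need a description of $K_g^*$. Let $Y\in K_g^*$, and let $e$ minimize $\ip Y\cdot$ on $F_g$. The optimality conditions give $\tau\geq0$ and $\lambda\geq0$, with $\lambda g(e)=0$, such that for all $z\in E$,
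\begin{equation}\label{support}
\ip Yz=\tau-\lambda\nabla g(e)\cdot(z-e)\geq\tau+\lambda\|z-e\|^2-\lambda g(z).
\end{equation}
We call $e$ an \emph{anchor} of $Y$. If $Y$ is a nonzero boundary point of $K_g^*$, then $\tau=0$ and $\lambda>0$. In that case the anchor is unique, and it equals $z(g)$ exactly when $Y$ is a positive multiple of $y(g)$. The \emph{anchor} of a nonzero $X\in K_g$ is the point of $F_g$ on its ray.

\begin{lemma}[Mixing at a common anchor]\label{glue}
There is $\eta_0>0$ with the following property. Let $g,g'\in\Theta$, and let $g-g'$ and its gradient vanish at $e\in F_g$.
\begin{enumerate}
\item[\rm($i$)] If $X\in K_g$ has anchor $e$, $X'\in K_{g'}$ and $\|X'\|\leq\eta_0\|X\|$, then $X+X'\in K_g$.
\item[\rm($ii$)] If $Y\in K_g^*$ has anchor $e$, $Y'\in K_{g'}^*$ and $\|Y'\|\leq\eta_0\|Y\|$, then $Y+Y'\in K_g^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (b), $|g(z)-g'(z)|\leq\frac12\|z-e\|^2$ on $B$.
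\smallskip

$(i)$ Write $X=ae$ and $X'=a'z$ with $z\in F_{g'}$. Then
\[
g\Big(\frac{e+z}2\Big)\leq\frac{g(e)+g(z)}2-\frac{\|z-e\|^2}4\leq0,
\]
so $e+z\in K_g$. The norm is bounded above and away from zero on $B$, so $a'\leq a$ if $\eta_0$ is small. Then $X+X'=(a-a')e+a'(e+z)\in K_g$.
\smallskip

$(ii)$ Take $\tau$ and $\lambda$ from \eqref{support}. A linear functional on $\R^{2r}$ is determined by its restriction to $E$, and $\nabla g$ is uniformly bounded on $B$. Hence $\|Y\|\leq C(\tau+\lambda)$, where $C$ depends only on $\Theta$. By \eqref{support} for $Y'$, there is $\lambda'\geq0$ with $\ip{Y'}\cdot\geq-\lambda'g'$ on $E$. Evaluating at $z^c$ gives $\lambda'\leq32\|z^c\|\|Y'\|$. So $\lambda'\leq\tau+\lambda$ if $\eta_0$ is small. For $z\in F_g$ we have $\|z-e\|\leq1$ and $g'(z)\leq\|z-e\|^2$. Therefore
\[
\ip{Y+Y'}z\geq(\tau+\lambda-\lambda')\|z-e\|^2\geq0.\qedhere
\]
\end{proof}

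The main proof uses the following standard facts \cite{BCR,vdD}. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset. A semialgebraic set with empty interior has measure zero. A semialgebraic function of $\varepsilon>0$ has a Puiseux expansion at $0$.

\begin{theorem}[Lower bound on the number of blocks]\label{main}
Let $r\geq2$ and $L\geq1$, and let $\Theta$ be the family \eqref{family} for a power of two $d>2L(rL+1)$. Let $S$ be a semialgebraic scheme of type $(N,M)$ with $N+M\leq L$. Suppose that, for some injective real function $\varphi$,
\[
\val_S(g)=\varphi(\mu(g))
\]
for all $g$ in a nonempty open subset of $\Theta$. Then $N\geq r$ and $M\geq r$.
\end{theorem}

\begin{proof}
\emph{Step 1: limits of almost optimal solutions.}
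Let $\Theta'$ be an open ball on which the equality holds. For $g\in\Theta'$ and $\varepsilon>0$, select semialgebraically a feasible point of $(\mathcal D_S)$ with $t\geq\val_S(g)-\varepsilon$.

Fix $g$. By Puiseux expansion, each block of this point either vanishes for all small $\varepsilon$, or has a nonzero limit after multiplication by a suitable rational power of $\varepsilon$. Rescale the blocks of the second kind in this way, leaving $t$ unchanged. Call the result $s_\varepsilon(g)$ and its limit $s(g)$. For some integer $k\geq1$ and all $0<\varepsilon<1/k$, the blocks of the first kind vanish and
\begin{equation}\label{uniform}
\|s_\varepsilon(g)-s(g)\|\leq\varepsilon^{1/k}.
\end{equation}
There are countably many choices for the set of vanishing blocks, the exponents and $k$. Each choice is valid on a semialgebraic set of polynomials $g$, so one of these sets has nonempty interior. We shrink $\Theta'$ to a ball inside it, and then further, so that
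\[
s(g)=\big(\varphi(\mu(g)),X_1(g),\ldots,X_N(g),Y_1(g),\ldots,Y_M(g)\big)
\]
is continuous on $\Theta'$. By \eqref{uniform},
\begin{equation}\label{joint}
s_\varepsilon(g_\varepsilon)\to s(g)\qquad\text{whenever }g_\varepsilon\to g\in\Theta'\text{ as }\varepsilon\to0.
\end{equation}
The rescaling is now the same for all $g$. So, for fixed $\varepsilon$, all the points $s_\varepsilon(g)$ lie in one convex set, a rescaled copy of $S$. Since $K_g$ and $K_g^*$ are cones, this copy gives the same values as $S$. Since they are closed, $X_i(g)\in K_g$ and $Y_j(g)\in K_g^*$.

Shrinking $\Theta'$ once more, we may assume that the sets
\begin{align*}
I&:=\{i:X_i(g)=a_i(g)\,z(g)\text{ for some }a_i(g)>0\},\\
J&:=\{j:Y_j(g)=c_j(g)\,y(g)\text{ for some }c_j(g)>0\}
\end{align*}
do not depend on $g$. Put $a=(a_i)_{i\in I}$, $c=(c_j)_{j\in J}$ and
\[
\Lambda(g):=\big(1,\ a(g)\otimes w(g),\ c(g)\otimes\delta(g)\big).
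\]
Apart from the first, the entries of $\Lambda(g)$ are entries of $s(g)$, so $\Lambda$ is continuous. We shall prove that $|I|\geq r$ and $|J|\geq r$.

The set $\mu(\Theta')$ is open by Lemma \ref{move}. On it, $\varphi$ is injective and semialgebraic, since its graph is the image of $g\mapsto(\mu(g),\val_S(g))$. So we can fix $\mu_0\in\mu(\Theta')$ at which $\varphi$ is differentiable with $\varphi'(\mu_0)\neq0$.
\smallskip

\emph{Step 2: a multiplier rule.}
Fix $\bar g\in\Theta'$. Call a block of $s(\bar g)$ \emph{remote} if it is a nonzero boundary point of its cone and is not one of the blocks $X_i$ $(i\in I)$ or $Y_j$ $(j\in J)$. Each remote block has a unique anchor $e$, and $e\neq z(\bar g)$. Define
\[
\pi_{\bar g}(z):=\prod\|z-e\|^2,
\]
with one factor for each remote block. Then $\deg\pi_{\bar g}\leq2L$ and $\pi_{\bar g}(z(\bar g))\neq0$.

We claim that there is a nonzero $(\beta,\alpha,\gamma)\in\R_+\times\R^I_+\times\R^J_+$ such that
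\begin{equation}\label{multiplier}
\beta\big(\varphi(\mu(g))-\varphi(\mu(\bar g))\big)+\sum_{i\in I}\alpha_i\ip{X_i(g)}{y(\bar g)}+\sum_{j\in J}\gamma_j\ip{z(\bar g)}{Y_j(g)}\leq0
\end{equation}
for all $g\in\Theta'$ such that $\pi_{\bar g}$ divides $g-\bar g$.

Suppose not. Then, by the separation theorem, the convex hull of the vectors of coefficients of $(\beta,\alpha,\gamma)$ in \eqref{multiplier} meets the open positive orthant. So there are finitely many $g^b=\bar g+\pi_{\bar g}h^b\in\Theta'$ and a convex combination $(\hat t,\hat X,\hat Y)=\sum_b\rho_bs(g^b)$ with
\begin{equation}\label{strict}
\hat t>\val_S(\bar g),\qquad\ip{\hat X_i}{y(\bar g)}>0\ \ (i\in I),\qquad\ip{z(\bar g)}{\hat Y_j}>0\ \ (j\in J).
\end{equation}
For each remote block, choose an anchor $e_\varepsilon$ of the corresponding block of $s_\varepsilon(\bar g)$. Since $F_{\bar g}$ is compact and $e$ is unique, $e_\varepsilon\to e$. Put
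\[
g^b_\varepsilon:=\bar g+h^b\prod\|z-e_\varepsilon\|^2 .
\]
These polynomials have degree at most $d$ and tend to $g^b$, so they lie in $\Theta'$ for small $\varepsilon$. They agree with $\bar g$ to first order at every $e_\varepsilon$. For $0<\eta<1$, the point
\[
s_{\eta,\varepsilon}:=(1-\eta)s_\varepsilon(\bar g)+\eta\sum_b\rho_bs_\varepsilon(g^b_\varepsilon)
\]
lies in the rescaled copy of $S$. By \eqref{joint}, it tends to $(1-\eta)s(\bar g)+\eta(\hat t,\hat X,\hat Y)$ as $\varepsilon\to0$. We check that its blocks lie in $K_{\bar g}$ and $K_{\bar g}^*$ if first $\eta$ and then $\varepsilon$ are chosen small.

A block that is zero in $s(\bar g)$ is zero in $s_{\eta,\varepsilon}$. A block that lies in the interior of its cone stays there.

For a remote block, apply Lemma \ref{glue} to its components in $(1-\eta)s_\varepsilon(\bar g)$ and $\eta s_\varepsilon(g^b_\varepsilon)$, and then average over $b$. The norm condition holds for small $\eta$, uniformly in small $\varepsilon$, because the blocks converge and the block of $s(\bar g)$ is nonzero.

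For $i\in I$, the limit $(1-\eta)X_i(\bar g)+\eta\hat X_i$ lies in the interior of $K_{\bar g}$ for all small $\eta$. Otherwise, along a sequence $\eta\to0$, there are unit vectors $y_\eta\in K_{\bar g}^*$ that are nonpositive on it. As $\ip{X_i(\bar g)}{y_\eta}\geq0$, we get $\ip{\hat X_i}{y_\eta}\leq0$. A cluster point of the $y_\eta$ vanishes at $z(\bar g)$, so it is a positive multiple of $y(\bar g)$. This contradicts \eqref{strict}. For $j\in J$ the same argument applies with the two cones exchanged, because the elements of $K_{\bar g}$ orthogonal to $y(\bar g)$ are multiples of $z(\bar g)$ by Lemma \ref{kkt}.

Thus $s_{\eta,\varepsilon}$ is feasible for $\bar g$. For small $\varepsilon$ its objective value exceeds $\val_S(\bar g)$, by \eqref{strict}. This contradiction proves the claim.
\smallskip

\emph{Step 3: from inequalities to orthogonality.}
Let $\mu(\bar g)=\mu_0$, and write $\bar w=w(\bar g)$ and $\bar\delta=\delta(\bar g)$. If $g$ has the triple $(\mu,w,\delta)$, then \eqref{multiplier} becomes
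\begin{equation}\label{expanded}
\beta\big(\varphi(\mu)-\varphi(\mu_0)\big)+(\mu-\mu_0)\Big[(\alpha\cdot a(g))(w\cdot\bar\delta)-(\gamma\cdot c(g))(\delta\cdot\bar w)\Big]\leq0.
\end{equation}
Suppose that $g\in\Theta'$, that $\pi_{\bar g}$ divides $g-\bar g$, that $\mu(g)=\mu_0$, and that $\pi_{\bar g}(z(g))\neq0$. Lemma \ref{move} with $\Pi=\pi_{\bar g}$ moves $\mu$ to either side of $\mu_0$ and preserves the divisibility. Divide \eqref{expanded} by $\mu-\mu_0$ and let $\mu\to\mu_0$ from both sides. Since $\Lambda$ is continuous, we obtain
\begin{equation}\label{orth}
\Lambda(g)\ \perp\ \big(\beta\varphi'(\mu_0),\ \alpha\otimes\bar\delta,\ -\gamma\otimes\bar w\big).
\end{equation}
Here $(\alpha,\gamma)\neq0$. Otherwise $\beta>0$, while \eqref{orth} for $g=\bar g$ gives $\beta\varphi'(\mu_0)=0$.
\smallskip

\emph{Step 4: one subspace for a whole family.}
Let $g_0\in\Theta'$ satisfy $\mu(g_0)=\mu_0$, and let $\Pi$ be a polynomial with $\Pi(z(g_0))\neq0$. Put
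\[
\mathcal G(g_0,\Pi):=\{g\in\Theta':\ \Pi\text{ divides }g-g_0,\ \mu(g)=\mu_0,\ \Pi(z(g))\neq0\},
\]
and let $V(g_0,\Pi)$ be the span of the vectors $\Lambda(g)$ with $g\in\mathcal G(g_0,\Pi)$. Its dimension lies between $1$ and $rL+1$. For $\bar g\in\mathcal G(g_0,\Pi)$ we have
\[
\bar g\in\mathcal G(\bar g,\Pi\pi_{\bar g})\subset\mathcal G(g_0,\Pi).
\]
Start with $\Pi=1$, and replace $(g_0,\Pi)$ by such a pair $(\bar g,\Pi\pi_{\bar g})$ whenever this lowers the dimension of the span. The process stops after at most $rL$ replacements. At the end $\deg\Pi+2L\leq2L(rL+1)<d$, and
\[
V(\bar g,\Pi\pi_{\bar g})=V(g_0,\Pi)=:V\qquad\text{for every }\bar g\in\mathcal G(g_0,\Pi).
\]
Step 3 applies to every $g\in\mathcal G(\bar g,\Pi\pi_{\bar g})$. Hence, for every $\bar g\in\mathcal G(g_0,\Pi)$, the vector on the right of \eqref{orth} lies in $V^\perp$, while $\Lambda(\bar g)\in V$.

By Lemma \ref{move}, the pairs $(w(\bar g),\delta(\bar g))$ with $\bar g\in\mathcal G(g_0,\Pi)$ cover a nonempty open subset of the hyperplane $w_r=1$. A positive rescaling of $w$ can be absorbed into $a$ and $\gamma$. So the hypothesis of Lemma \ref{rank} holds on an open subset of $\R^r\times\R^r$, with $|I|$ and $|J|$ in place of $N$ and $M$. We conclude that $N\geq|I|\geq r$ and $M\geq|J|\geq r$.
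\end{proof}

\begin{corollary}[Generic duality gap]\label{generic}
Let $r$, $L$ and $\Theta$ be as in Theorem \ref{main}. Let $S$ be a semialgebraic scheme of type $(N,M)$ with $N+M\leq L$ and $\min\{N,M\}<r$. Then $\val_S(g)\neq\mu(g)$ for almost every $g\in\Theta$. In particular, if $S$ satisfies weak duality on $\Theta$, its duality gap is positive almost everywhere on $\Theta$.
\end{corollary}

\begin{proof}
The set where $\val_S(g)=\mu(g)$ is semialgebraic. It has empty interior by Theorem \ref{main}, and so it has measure zero.
\end{proof}


\section{Sharpness \& Linear Fractional Programs}
\label{SEC4}

To see that Theorem \ref{main} is sharp, we linearize the products of the primal and dual variables of $(\mathcal P)$. This device is familiar from von Neumann's symmetrization of a matrix game \cite{GKT} and from the reformulation-linearization technique \cite{SA}. Consider the following program, with scalar variables $t,s,u_{jl},a_{jl},b_{jl},c_{jl}$ and symmetric $2\times2$ matrices $U_j$, where $j,l\in\N_r$:
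\begin{equation*}
\begin{array}{ccl}
(\mathcal D_r)&\sup&t\\
&\text{s.t.}&X_j:=(u_{j1},\ldots,u_{jr},a_{j1},\ldots,a_{jr})\in\mathcal M,\\[1mm]
&&Y_l:=(b_{1l},\ldots,b_{rl},-c_{1l},\ldots,-c_{rl})\in\mathcal C,\\[1mm]
&&u_{jl}\leq b_{jl},\quad b_{jl}\geq0,\\[1mm]
&&\begin{pmatrix}a_{jl}&b_{jl}\\b_{jl}&c_{jl}\end{pmatrix}\succeq U_j\succeq0,\qquad\displaystyle\sum_{j=1}^rU_j=\begin{pmatrix}1&t\\t&s\end{pmatrix}.
\end{array}
\end{equation*}
Projecting out $s$ and the $U_j$ gives a semialgebraic scheme of type $(r,r)$.

\begin{proposition}[Sharpness]\label{upper}
If $(\mathcal P)$ has a minimizer and the Slater condition holds, then $\min(\mathcal P)=\max(\mathcal D_r)$.
\end{proposition}

\begin{proof}
Let $x^*$ be a minimizer, with value $\mu\geq0$. The polynomials $p_j-\mu q_j$ are SOS-convex, and their maximum has minimum $0$ on $\mathcal F$. So Lemma \ref{JVlemma} gives $\delta\in\Delta$ with $y:=(\delta,-\mu\delta)\in\mathcal C$. Let $X=(u^*,w)\in\mathcal M$ be a positive multiple of $(p(x^*),q(x^*))$ with all $w_j\geq1$. Then $u^*\leq\mu w$. A feasible point with $t=\mu$ is given by
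\[
X_j=\delta_jX,\qquad Y_l=\mu w_l\,y,\qquad U_j=\delta_j\begin{pmatrix}1&\mu\\\mu&\mu^2\end{pmatrix}.
\]

Now take any feasible point. Applying \eqref{pairing} to $(X_j,y)$ and to $(X,Y_l)$ gives
\[
\sum_l\delta_l(b_{jl}-\mu a_{jl})\geq0,\qquad\sum_jw_j(\mu b_{jl}-c_{jl})\geq0.
\]
Add these inequalities with weights $\mu w_j$ and $\delta_l$, respectively. With $\xi:=(\mu,-1)^T$ and $U:=\sum_jU_j$, we obtain
\[
0\geq\sum_{j,l}w_j\delta_l\,(\mu^2a_{jl}-2\mu b_{jl}+c_{jl})\geq\sum_jw_j\,\xi^TU_j\xi\geq\xi^TU\xi .
\]
As $U\succeq0$, it follows that $U\xi=0$. The first entry of this equation says that $t=\mu$.
\end{proof}

\begin{corollary}[Exact number of blocks]\label{exact}
Let $r\geq2$. The following statements are equivalent:
\begin{enumerate}
\item[\rm($i$)] Some semialgebraic scheme $S$ of type $(N,M)$ satisfies $\inf(\mathcal P)=\sup(\mathcal D_S)$ for every problem $(\mathcal P)$ with $r$ ratios for which $\mathcal F$ is compact and the Slater condition holds.
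\item[\rm($ii$)] $N\geq r$ and $M\geq r$.
\end{enumerate}
The equivalence remains true if $(i)$ is restricted to affine $p_j,q_j$ and convex quadratic $g_i$.
\end{corollary}

\begin{proof}
Theorem \ref{main} and Remark \ref{quadratic} give $(i)\Rightarrow(ii)$ in both forms. For the converse, use Proposition \ref{upper} and set the spare blocks to zero.
\end{proof}

The proof of Theorem \ref{main} uses the curvature of $F_g$, and we do not claim its bound for linear constraints. For schemes that consist of SOS blocks only, as \eqref{JVdual} does, there is an obstruction already for linear data. It does not require $S$ to be semialgebraic.

\begin{theorem}[No Lagrangian scheme for two linear ratios]\label{linear}
Let $r=2$, and let $S$ be any scheme of type $(0,M)$. Then $\inf(\mathcal P)\neq\sup(\mathcal D_S)$ for some problem $(\mathcal P)$ in three variables, with all data affine, for which $\mathcal F$ is compact and the Slater condition holds.
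\end{theorem}

\begin{proof}
Suppose that equality always holds. Let $Q:=[0,4]^2\times[1,2]$, and write $z(x):=(x_1,x_2,x_3,1)$. For $\mu,\nu\in(1,2)$ and $\sigma,\tau\in[1,2]$, put
\[
y_{\mu,\tau}:=(1,\tau,-\mu,-\mu\tau),\qquad z_{\nu,\sigma}:=(\nu\sigma,\nu,\sigma,1)\in z(Q).
\]
We use two families of problems. Problem $A(\mu,\tau)$ has $(p,q)=z(x)$ and feasible set $\{x\in Q:\ip{y_{\mu,\tau}}{z(x)}\geq0\}$. Its value is $\mu$. Problem $B(\nu,\sigma)$ has the constant data $(p,q)=z_{\nu,\sigma}$ and feasible set $Q$. Its value is $\nu$, and its cone $\mathcal C$ is $\{Y:\ip Y{z_{\nu,\sigma}}\geq0\}$.

For each $(\mu,\tau)$ and $\varepsilon>0$, choose $(t,Y)\in S$ that is feasible for the dual of $A(\mu,\tau)$ and has $t\geq\mu-\varepsilon$. By Farkas' lemma, there are numbers $c_j=c_j(\mu,\tau,\varepsilon)\geq0$ such that $Y_j-c_jy_{\mu,\tau}$ is nonnegative on $z(Q)$. Hence
\begin{equation}\label{farkas}
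\ip{Y_j}{z_{\nu,\sigma}}\geq c_j\,(\nu-\mu)(\sigma+\tau).
\end{equation}
Let $m_j$ be the infimum of those $\mu$ for which $c_j(\mu,\tau,\varepsilon)>0$ for some $\tau$ and $\varepsilon$, with $\inf\emptyset=+\infty$. Choose a nonempty interval $(\mu_1,\mu_2)\subset(1,2)$ containing no $m_j$, and put $J:=\{j:m_j\leq\mu_1\}$ and $c:=(c_j)_{j\in J}$. Then $c_j=0$ whenever $j\notin J$ and $\mu<\mu_2$.

Fix $\nu\in(\mu_1,\mu_2)$ and $\sigma$. Consider the vectors
\[
\big(\mu-\varepsilon-\nu,\ (\nu-\mu)(\sigma+\tau)\,c(\mu,\tau,\varepsilon)\big),\qquad1<\mu<\mu_2,\ \ \tau\in[1,2],\ \ \varepsilon>0.
\]
No convex combination of them is strictly positive. Otherwise, by \eqref{farkas}, the same combination of the points $(t,Y)$ would be feasible for the dual of $B(\nu,\sigma)$, with $t>\nu$. By separation, there is a nonzero $(\beta,\gamma)\in\R_+\times\R^J_+$ such that, for all these $\mu,\tau,\varepsilon$,
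\[
\beta(\mu-\varepsilon-\nu)+(\nu-\mu)(\sigma+\tau)\,\gamma\cdot c(\mu,\tau,\varepsilon)\leq0.
\]
Each $c_j$ with $j\in J$ is positive somewhere with $\mu<\nu$, so $\beta=0$ is impossible. Normalize $\beta=1$ and write $\gamma=\gamma(\nu,\sigma)$. Then
\begin{equation}\label{twosided}
(\sigma+\tau)\,\gamma(\nu,\sigma)\cdot c(\mu,\tau,\varepsilon)\
\begin{cases}\leq1+\varepsilon/(\nu-\mu)&\text{if }\mu<\nu,\\\geq1-\varepsilon/(\mu-\nu)&\text{if }\nu<\mu<\mu_2.\end{cases}
\end{equation}

Fix distinct $\sigma_0,\ldots,\sigma_M\in[1,2]$ and $\eta\in(0,1)$. Partition $\R_+$ into $\{0\}$ and the intervals $[(1+\eta)^i,(1+\eta)^{i+1})$, $i\in\mathbb Z$. There are uncountably many $\nu$, so for two values $\nu^-<\nu^+$ all the corresponding numbers $\gamma_j(\nu^\pm,\sigma_k)$ fall in the same parts. Thus $\gamma(\nu^-,\sigma_k)\leq(1+\eta)\gamma(\nu^+,\sigma_k)$ for all $k$. Take $\mu=(\nu^-+\nu^+)/2$ and $\varepsilon=\eta(\nu^+-\nu^-)/2$. Then \eqref{twosided} gives
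\[
1-\eta\leq(\sigma_k+\sigma_l)\,\gamma(\nu^-,\sigma_k)\cdot c(\mu,\sigma_l,\varepsilon)\leq(1+\eta)^2,\qquad0\leq k,l\leq M.
\]
Letting $\eta\to0$, we find that the Cauchy matrix $\big(1/(\sigma_k+\sigma_l)\big)$ of order $M+1$ is a limit of matrices of rank at most $M$. This is impossible, because that matrix is nonsingular.
\end{proof}


\section*{Appendix: SDP Representations of the Blocks}

Let $\psi(x)$ be the vector of all monomials of degree at most $d/2$. A polynomial belongs to $\Sigma^2_d$ exactly when it equals $\psi^TW\psi$ for some $W\succeq0$. So $(y^p,y^q)\in\mathcal C$ means that
\[
y^p\cdot p+y^q\cdot q+\sum_{i=1}^m\lambda_ig_i=\psi^TW\psi\qquad\text{for some }\lambda\in\R^m_+,\ W\succeq0,
\]
and comparing coefficients turns this identity into linear equations. Likewise, $L\geq0$ on $\Sigma^2_d$ means that $L(\psi\psi^T)\succeq0$, which is a linear matrix inequality in the values of $L$ on the monomials. Each block therefore consists of linear constraints and one semidefinite constraint of order $\binom{n+d/2}{n}$. Hence $(\mathcal D_S)$ is an SDP whenever $S$ is described by linear matrix inequalities with auxiliary variables, as it is for $(\mathcal D_r)$.


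\end{document}
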